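\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Xx}{\mathcal{X}}
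\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\grad}{\nabla}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{Tr}

\title{Large Deviations from the Diffusion Limit of Random Walk Metropolis for Block-I.I.D. Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{negrea} proved that Random Walk Metropolis (RWM) on a product of $d$ identical blocks with Lipschitz score converges weakly to independent Langevin diffusions. Under the same single assumption, we strengthen this to a full large deviation principle, at speed $d$, for the empirical law of the block trajectories together with the count of accepted moves. The rate function is the lower semicontinuous envelope of an explicit action. It equals the action when the squared score has all exponential moments, and it vanishes only at the Langevin limit. Hence the diffusion approximation fails with probability exponentially small in $d$, and it holds from every exchangeable start whose relative entropy is $o(d)$. The rate function differs from that of independent Langevin diffusions, and it gives a closed formula for the rate at which RWM escapes from an incorrect empirical distribution. Finally, we show that exponential concentration is false for the Laplace density, for which the weak limit is known to hold.
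\end{abstract}

\section{Introduction}

\subsection{Diffusion limits \& their exceptional events}
Random Walk Metropolis samples from a target density by proposing Gaussian increments and rejecting some of them. The usual advice is to tune the increments so that about $23.4\%$ are accepted. It comes from a limit theorem: for a product target of growing dimension, each coordinate of the accelerated chain approaches a Langevin diffusion, and this acceptance rate makes the diffusion fastest.

Since the coordinates are exchangeable, such a theorem is a law of large numbers for the empirical distribution of their paths. It does not say how unlikely a failure of the approximation is. This matters as soon as the chain is not started exactly at its target. In high dimension an approximate sample can have a density ratio as large as $e^{o(d)}$, so an event of vanishing stationary probability may be typical for it.

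We determine the probability of failure on the exponential scale. The answer cannot be read off from the limiting diffusion. In one unit of diffusion time the algorithm makes order $d$ accept/reject decisions, each shared by all coordinates. Altering a positive fraction of the decisions has probability $e^{-\Theta(d)}$, the same order as altering a positive fraction of the coordinates, so both mechanisms enter the rate function.

The main contributions are (i) a large deviation principle on path space, for any block size and proposal shape, assuming only that the score is Lipschitz, (ii) a proof that the Langevin limit is the only zero of the rate function, which gives the main theorem of \citet{negrea} with an exponential error bound and from non-stationary starts, and (iii) an exact formula for the probability that the blocks stay in an incorrect distribution. Two examples show (a) that the envelope in the definition of the rate function is needed for Gaussian targets, and (b) that the weaker regularity known to suffice for weak convergence does not suffice for exponential concentration.

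\subsection{Outline of this work}
Subsection \ref{sub:previous} reviews the literature, and Subsection \ref{sub:notation} defines the process and the action. Section \ref{sec:main} states the main theorem and derives its consequences and the two examples. Section \ref{sec:proof} proves the theorem. The analytic consequences of the Lipschitz assumption are proved in Section \ref{sec:gll}, and the scalar functions appearing in the action are studied in Appendix \ref{app}.

\subsection{Previous work}\label{sub:previous}
The Langevin limit and the $0.234$ rule are due to \citet{rgg}, for smooth products of one-dimensional densities started in stationarity. \citet{zbk} used Dirichlet forms to obtain weak convergence of the whole coordinate sequence when the score is Lipschitz. \citet{negrea} proved the limit under that assumption for blocks of any fixed dimension and any proposal shape. Theorem 2.1 of that paper is the result strengthened here, and we use its continuous-time process unchanged.

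Other work relaxes the hypotheses. \citet{durmus} replace smoothness by differentiability in $L^p$ mean, which admits the Laplace density. \citet{yrr} and \citet{ning} treat dependent targets, and \citet{dsz} derive limiting acceptance rates for a wide class of proposals on block products. These papers describe typical behaviour. Their classes of targets are not contained in ours, and Proposition \ref{prop:laplace} shows that our conclusion fails in the class of \citet{durmus}.

The closest work in viewpoint is \citet{jlm}, which regards the coordinates as a mean-field particle system. For one-dimensional blocks with a $C^3$ potential having bounded second and third derivatives, it proves convergence from chaotic initial conditions to a McKean--Vlasov diffusion. The description of the acceptance probability by two empirical averages, through the function $\Gamma$ below, is theirs up to parametrisation. Their theorem is a law of large numbers.

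\citet{mn1,mn2} and \citet{milinanni} study large deviations of the occupation measure of Metropolis--Hastings chains. There the dimension is fixed and the running time grows, which is a different limit from ours. We know of no earlier large deviation principle for the trajectories of RWM in the optimal scaling limit.

Several ideas come from the theory of interacting particle systems. The model result is that of \citet{dg} for mean-field diffusions. We work with relative entropies of controlled processes, following \citet{de}, and our lower bound starts from independent copies of a controlled diffusion, as in \citet{bdf}. Transferring exponential estimates to other initial laws by entropy is standard in hydrodynamic limits \citep{kl}. The condensation in our Gaussian example is of the kind known for Sanov's theorem in Wasserstein distance \citep{www} and for Kac's particle system \citep{heydecker}. The step specific to RWM is Lemma \ref{lem:controlled}. It shows that the law of every accepted increment can be reshaped, at a total cost of order $d$, without visibly moving the blocks.

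\subsection{Notation and Definitions}\label{sub:notation}
Let $\pi=e^{-V}$ be a probability density on $\RR^k$, and let $\Pi_d=\pi^{\otimes d}$. Fix $l>0$, a symmetric positive definite $k\times k$ matrix $\Lambda$, and a horizon $T>0$. For $d\ge2$ put $h=1/(d-1)$. The accelerated RWM process $\vX_d=(\vX_d^1,\dots,\vX_d^d)$ on $(\RR^k)^d$ has generator
\[
f\mapsto kd\;\EE\Big[\big(f(x+Z)-f(x)\big)\Big(1\wedge\frac{\Pi_d(x+Z)}{\Pi_d(x)}\Big)\Big],
\qquad Z\sim\Nn(0,hl^2I_d\otimes\Lambda).
\]
Unless stated otherwise, $\vX_d(0)\sim\nu^{\otimes d}$ for a probability density $\nu$. The stationary case is $\nu=\pi$. Let $N(t)$ be the number of moves accepted by time $t$. We study the pair
\[
\vL_d=\frac1d\sum_{i=1}^d\delta_{(\vX_d^i(t))_{t\le T}},\qquad \tau_d(t)=hN(t),
\]
as a random element of $\Xx=\Pp(D([0,T];\RR^k))\times D([0,T];\RR)$.

All distances are written $\dist$. Spaces of c\`adl\`ag paths carry the Skorohod metric, which is at most the uniform distance. Spaces of continuous paths carry the uniform distance, and products carry the maximum distance. A space $\Pp(E)$ of probability measures carries the Kantorovich distance for the cost $1\wedge\dist$, which metrises weak convergence. We write $H(\cdot|\cdot)$ for relative entropy, $\gamma$ for a standard Gaussian law, $\xi$ for a standard normal scalar and $\Phi$ for its distribution function. Also $A:B=\tr(A'B)$, and $Q_s$ is the marginal at time $s$ of a law $Q$ on paths.

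\begin{assumption*}[A1] $V$ is differentiable and $\grad V$ is $L$-Lipschitz.\end{assumption*}
\begin{assumption*}[A2] $\int e^{\epsilon|\grad V|^2}d\nu<\infty$ for some $\epsilon>0$.\end{assumption*}

In the stationary case (A2) is automatic. The following facts are contained in \citet[Proposition 1.1]{negrea}, and a short proof is included in Section \ref{sec:gll}.

\begin{proposition}[Consequences of (A1)]\label{prop:a1}
Under (A1), the density $\nu=\pi$ satisfies (A2). The Hessian $\grad^2V$ exists almost everywhere and has norm at most $L$. Moreover $\int\grad^2V\,d\pi=\Sigma$, where $\Sigma=\int\grad V\,\grad V'\,d\pi$.
\end{proposition}

Some statements use a stronger condition. It holds for bounded scores, and for $V(x)=(1+|x|^2)^{p/2}+\text{const}$ with $0<p<2$. It fails for Gaussian targets.

\begin{assumption*}[A3] $\int e^{c|\grad V|^2}d\pi<\infty$ for every $c>0$.\end{assumption*}

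Put $J=l^2\Lambda:\Sigma$, $a=2\Phi(-\sqrt J/2)$ and $\tau_\star(t)=kat$. Let $\mu_\star$ be the law of the Langevin diffusion with initial law $\pi$ and generator
\[
f\mapsto \tfrac12kl^2a\,\big(\Lambda:\grad^2f-\grad V'\Lambda\grad f\big).
\]

The action is built from two functions of $\sigma\ge0$ and a real argument:
\begin{align}
\Gamma(\sigma,\beta)&=\EE\,e^{-(\beta+\sigma\xi)_+},\notag\\
\Psi(\sigma,m)&=\max_{0\le\theta\le1}\Big\{\theta m-\log\EE\,e^{\theta(m+\sigma\xi)-(m+\sigma\xi)_+}\Big\}.\label{eq:Psi}
\end{align}
For a density $\rho$ on $\RR^k$ put
\[
\sigma_\rho=\Big(l^2\int\grad V'\Lambda\grad V\,d\rho\Big)^{1/2},\qquad
\beta_\rho=\frac{l^2}2\int\Lambda:\grad^2V\,d\rho .
\]
For $R\ge0$ let $\WW_R$ be the law on $\Omega_R=C([0,R];\RR^k)$ of Brownian motion with covariance $l^2\Lambda$ per unit time and initial law $\nu$. Let $\Qq_R=\{Q:H(Q|\WW_R)<\infty\}$. For $Q\in\Qq_R$, with canonical path $w$, put
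\[
\sigma_Q(s)=\sigma_{Q_s},\qquad \beta_Q(s)=\beta_{Q_s},\qquad m_Q(s)=\frac{d}{ds}\EE_Q[V(w_s)-V(w_0)].
\]
By Lemma \ref{lem:finite}, the first two functions are continuous and the third is in $L^2[0,R]$. For a c\`adl\`ag $\tau:[0,T]\to[0,R]$, let $Q[\tau]$ be the law of $w\circ\tau$ under $Q$.

\begin{definition}[Action and rate function]
A pair $(\mu,\tau)\in\Xx$ is admissible if $\tau$ is nondecreasing and absolutely continuous with $\tau(0)=0$, and $\mu=Q[\tau]$ for some $Q\in\Qq_{\tau(T)}$. This $Q$ is unique, because $\tau$ maps onto $[0,\tau(T)]$. The action of an admissible pair is
\begin{equation}\label{eq:action}
\begin{aligned}
\Aa(\mu,\tau)={}&H(Q|\WW_{\tau(T)})+\int_0^{\tau(T)}\Psi\big(\sigma_Q(s),m_Q(s)\big)\,ds\\
&+\int_0^T\Big[\dot\tau\log\frac{\dot\tau}k-\dot\tau+k\,\Gamma\big(\sigma_Q(\tau(t)),\beta_Q(\tau(t))\big)\Big]dt .
\end{aligned}
\end{equation}
All other pairs have action $+\infty$. The rate function is the lower semicontinuous envelope
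\[
\Ii(z)=\lim_{\delta\downarrow0}\ \inf\{\Aa(z'):\dist(z',z)<\delta\},\qquad z\in\Xx .
\]
\end{definition}

The variable $s$ counts accepted moves. In the limit, $\beta_Q$ and $\sigma_Q$ are the mean and standard deviation of the change in the energy $\sum_iV(x^i)$ under a proposal, and $m_Q$ is its mean change per accepted move. The three terms of \eqref{eq:action} pay for the drift of the blocks, for having the increments accepted, and for the timing of the acceptances.

\section{Main Results}\label{sec:main}

\subsection{Large Deviations in the Skorohod Topology}

\begin{theorem}[Large deviation principle for RWM]\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}[label=(\alph*)]
\item $\Ii$ is nonnegative and has compact sublevel sets. For every open $O\subset\Xx$ and closed $F\subset\Xx$,
\begin{align*}
\liminf_{d\to\infty}\frac1d\log\PP\big((\vL_d,\tau_d)\in O\big)&\ge-\inf_O\Ii,\\
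\limsup_{d\to\infty}\frac1d\log\PP\big((\vL_d,\tau_d)\in F\big)&\le-\inf_F\Ii .
\end{align*}
\item If $\nu=\pi$, then $\Ii(\mu,\tau)=0$ if and only if $(\mu,\tau)=(\mu_\star,\tau_\star)$.
\item If $\nu=\pi$ and (A3) holds, then $\Ii=\Aa$.
\end{enumerate}
\end{theorem}

Section \ref{sec:proof} contains the proof. For the stationary process, parts (a) and (b) require (A1) alone. We do not identify the zeros of $\Ii$ when $\nu\ne\pi$.

\subsection{Exponential Concentration and Non-Stationary Starts}

\begin{corollary}[The diffusion limit holds with exponentially high probability]\label{cor:exp}
Assume (A1) and let $\nu=\pi$. For every open $O\ni(\mu_\star,\tau_\star)$ there is $c>0$ such that $\PP((\vL_d,\tau_d)\notin O)\le e^{-cd}$ for all large $d$.
\end{corollary}
\begin{proof}
If the infimum of $\Ii$ over the closed set $O^c$ is finite, it is attained. It is then positive by Theorem \ref{thm:main}(b).
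\end{proof}

The order $d$ in the exponent is optimal, since with probability $e^{-kdT}$ nothing is proposed. By stationarity and a union bound, the approximation holds simultaneously on $\lfloor e^{cd/2}\rfloor$ consecutive windows of length $T$, with probability tending to one.

\begin{corollary}[Weak convergence from starts of sublinear entropy]\label{cor:warm}
Assume (A1). Let $\vX_d(0)$ have any law $\nu^{(d)}$ with $H(\nu^{(d)}|\Pi_d)=o(d)$. Then $(\vL_d,\tau_d)\to(\mu_\star,\tau_\star)$ in probability. If the blocks are exchangeable under $\nu^{(d)}$, then for each $r$ the process $(\vX_d^1,\dots,\vX_d^r)$ converges weakly in $D([0,\infty);\RR^{kr})$ to $r$ independent copies of the stationary Langevin diffusion.
\end{corollary}
\begin{proof}
Let $\PP'$ be the law of this process and $\PP$ that of the stationary one. The dynamics agree, so $H(\PP'|\PP)=H(\nu^{(d)}|\Pi_d)$. Let $E$ be the event in Corollary \ref{cor:exp}. The entropy inequality \eqref{eq:DV}, applied to $cd\,\mathbf 1_E$, gives
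\[
\PP'(E)\le\frac{H(\nu^{(d)}|\Pi_d)+\log2}{cd}\longrightarrow0 .
\]
For exchangeable variables, convergence of the empirical measure to $\mu_\star$ implies convergence in law of any $r$ of them to $\mu_\star^{\otimes r}$ \citep[Proposition 2.2]{sznitman}. The limit has continuous paths, so the convergence holds in $D([0,T];\RR^{kr})$. The horizon $T$ is arbitrary.
\end{proof}

The case $\nu^{(d)}=\Pi_d$ is Theorem 2.1 of \citet{negrea}. The bound $o(d)$ cannot be replaced by $\epsilon d$ for any $\epsilon>0$: take $\nu^{(d)}=\rho^{\otimes d}$ with $0<H(\rho|\pi)\le\epsilon$.

\subsection{Escape Rates and Optimal Scaling}
The next result gives the probability that the empirical distribution $\vL_{d,t}$ of the blocks at time $t$ stays near an incorrect density $\rho$ throughout the run.

\begin{theorem}[Exact escape rate]\label{thm:escape}
Assume (A1) and (A3), and let $\nu=\pi$. Let $\rho=e^{-V_\rho}$ be a density with $\grad V_\rho$ Lipschitz and $H(\rho|\pi)<\infty$. Put $F_\rho=l^2\int\grad V_\rho'\Lambda\grad V_\rho\,d\rho$ and
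\[
\mathcal D(\rho)=k\Big[\Gamma(\sigma_\rho,\beta_\rho)-2\Phi(-\sigma_\rho/2)\,e^{(\sigma_\rho^2-F_\rho)/8}\Big].
\]
Then
\[
\lim_{\delta\downarrow0}\limsup_{d\to\infty}\frac1d\log\PP\Big(\sup_{t\le T}\dist(\vL_{d,t},\rho)\le\delta\Big)=-H(\rho|\pi)-T\,\mathcal D(\rho),
\]
and the same holds with $\liminf$.
\end{theorem}
\begin{proof}
We normalise $l^2\Lambda=I_k$, as in Subsection \ref{sub:defs}. Skorohod convergence to a continuous path is uniform. By Skorohod's representation theorem, $\Theta(\mu)=\sup_t\dist(\mu_t,\rho)$ is therefore continuous at every $\mu$ carried by continuous paths. So a point of finite action with $\Theta=0$ is interior to $\{\Theta\le\delta\}$, and a point of finite action in the closure of this set belongs to it. By Theorem \ref{thm:main}(a),(c) and compactness of the sublevel sets, both limits equal $-\inf\{\Aa(\mu,\tau):\Theta(\mu)=0\}$.

Let $(Q[\tau],\tau)$ be admissible with $Q_s=\rho$ for all $s$, and let $u$ be the drift of $Q$ (Proposition \ref{prop:tools}(b)). An integrable difference of two identically distributed variables has mean zero, as one sees by truncating both. Hence $m_Q=0$. The same argument for $V_\rho$, with Lemma \ref{lem:finite}(b) and Proposition \ref{prop:a1} applied to $\rho$, gives
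\[
\EE_Q[u_s\cdot\grad V_\rho(w_s)]=-\tfrac12\int\tr\grad^2V_\rho\,d\rho=-\tfrac12F_\rho\qquad\text{for a.e. }s .
\]
By Cauchy--Schwarz, $\EE_Q|u_s|^2\ge F_\rho/4$. Equality holds for the stationary diffusion with drift $-\grad V_\rho/2$. The least action for a given $\tau$ is thus
\[
H(\rho|\pi)+\int_0^T\Big[b\dot\tau+\dot\tau\log\frac{\dot\tau}k-\dot\tau+k\Gamma(\sigma_\rho,\beta_\rho)\Big]dt,
\qquad b=\frac{F_\rho}8+\Psi(\sigma_\rho,0).
\]
The integrand is least at $\dot\tau=ke^{-b}$, where it equals $k[\Gamma(\sigma_\rho,\beta_\rho)-e^{-b}]$. Lemma \ref{lem:Psi}(c) evaluates $\Psi(\sigma_\rho,0)$.
\end{proof}

\begin{remark}[The limiting diffusions have different large deviations]
For $d$ independent copies of the Langevin limit, Sanov's theorem gives the rate function $H(\cdot|\mu_\star)$. Consider the stationary Langevin diffusion whose speed corresponds to an acceptance rate $a'\ne a$, so that $\tau(t)=ka't$. Its law is singular with respect to $\mu_\star$, since the quadratic variations differ. Its action is nevertheless finite. By Lemmas \ref{lem:Gamma} and \ref{lem:Psi}(c), it equals $kT[a'\log(a'/a)-a'+a]$.
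\end{remark}

\begin{remark}[Scaling for the fastest escape]
Let $\rho\ne\pi$ be as in Theorem \ref{thm:escape}, with $\sigma_\rho^2=2\beta_\rho=J$. These conditions do not depend on $l$. Integration by parts gives $F_\rho-J=l^2\mathcal F$, where $\mathcal F=\int\grad\log(\rho/\pi)'\Lambda\grad\log(\rho/\pi)\,d\rho>0$. Hence
\[
\mathcal D(\rho)=k\cdot l^2a\cdot\frac{1-e^{-l^2\mathcal F/8}}{l^2}.
\]
The classical rule maximises $l^2a$, and the last factor has a strictly negative derivative in $l$. Every maximiser of $\mathcal D(\rho)$ therefore uses a smaller step, and has a higher acceptance rate, than the $0.234$ rule.
\end{remark}

\subsection{The Role of the Assumptions}
In both examples $k=1$, $\Lambda=1$ and $\nu=\pi$.

\begin{proposition}[The envelope is needed without (A3)]
Let $\pi=\Nn(0,1)$, and let $l$ be small enough that $a>1/2$. Then $\Ii\ne\Aa$ for all large $T$.
\end{proposition}
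\begin{proof}
Let $\bar\rho$ denote the law of a constant path whose value has law $\rho$. Then $\Aa(\bar\rho,0)=H(\rho|\pi)+T\Gamma(\sigma_\rho,l^2/2)$, so $\Aa(\bar\pi,0)=Ta$. For $b>0$, the mixtures $(1-\epsilon)\pi+\epsilon\Nn(\sqrt{b/\epsilon},1)$ tend to $\pi$ as $\epsilon\downarrow0$. They have second moment $1+b$, and by convexity their relative entropy is at most $b/2$. Hence
\[
\Ii(\bar\pi,0)\le b/2+T\,\Gamma(l\sqrt{1+b},l^2/2).
\]
Since $\Gamma(\sigma,\beta)\to1/2$ as $\sigma\to\infty$, we may fix $b$ with $\Gamma(l\sqrt{1+b},l^2/2)<a$. The right side is then below $Ta$ for large $T$.
\end{proof}

The Laplace density has a bounded score, and RWM has a Langevin limit for it \citep[Example 1]{durmus}. Its corner is enough to destroy the exponential estimate.

\begin{proposition}[Exponential concentration can fail without (A1)]\label{prop:laplace}
Let $\pi(x)=\frac12e^{-|x|}$. Then $\PP(N(T)=0)\ge\exp(-2d^{3/4}\log d)$ for large $d$. There are also exchangeable initial laws of relative entropy $o(d)$ under which $N(T)=0$ with probability tending to one.
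\end{proposition}
\begin{proof}
Let $q=\lceil d^{3/4}\rceil$, and let $E_d$ be the set of $x\in\RR^d$ with at least $q$ coordinates in $[-1/d,1/d]$. Then $\Pi_d(E_d)\ge(2d)^{-q}$. The energy change of a proposal is $\Delta=\sum_i(|x^i+l\sqrt h\,\xi_i|-|x^i|)$, and each summand has nonnegative mean. For $x\in E_d$ and large $d$, therefore,
\[
\EE\Delta\ge q\,(l\sqrt h\,\EE|\xi|-2/d)\ge cd^{1/4}
\]
with $c>0$. As a function of $(\xi_i)$, $\Delta$ is $\sqrt2\,l$-Lipschitz. Gaussian concentration bounds the acceptance probability by $\EE e^{-\Delta}\le\exp(l^2-cd^{1/4})=o(1/d)$. Uniformly over starting points in $E_d$, the probability of $N(T)=0$ thus tends to one. The first claim follows. For the second, take $\Pi_d(\cdot\,|E_d)$, whose relative entropy is at most $q\log(2d)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Definitions}\label{sub:defs}
The substitution $x\mapsto(l\Lambda^{1/2})^{-1}x$ preserves (A1)--(A3), with different constants. It preserves every term of \eqref{eq:action} and induces a homeomorphism of $\Xx$. From now on we therefore take $l^2\Lambda=I_k$.

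For $y\in\RR^k$, and $Z$ standard Gaussian in $\RR^k$, put
\[
g_0(y)=\tfrac12\tr\grad^2V(y),\qquad g_h(y)=h^{-1}\,\EE[V(y+\sqrt hZ)-V(y)],
\]
with $g_0=0$ where the Hessian does not exist. Both functions are bounded in absolute value by $kL/2$. For $x\in(\RR^k)^d$ put
\[
\vV(x)=\sum_{i=1}^dV(x^i),\qquad \sigma(x)=\sqrt h\,|\grad\vV(x)|,\qquad \beta(x)=h\sum_{i=1}^dg_h(x^i).
\]
Let $\alpha(x)$ be the probability that a proposal made from $x$ is accepted. The gradient $\grad\vV$ is $L$-Lipschitz for every $d$.

\emph{The reference process.} Under $\PP^0$, let $(Y_j)_{j\ge0}$ be a random walk with $Y_0\sim\nu^{\otimes d}$ and $\Nn(0,hI_{kd})$ increments. Let $N$ be an independent Poisson process of rate $kd$, and set $\vX_d(t)=Y_{N(t)}$. Write
\[
\Delta_j=\vV(Y_{j+1})-\vV(Y_j),\qquad n_S=\lceil S/h\rceil,\qquad G_d(S)=\exp\Big(-\sum_{j<n_S}(\Delta_j)_+\Big).
\]
The weight $G_d(S)$ is nonincreasing in $S$. The jump kernel of RWM is that of the reference process multiplied by $e^{-(\vV(y)-\vV(x))_+}$, and its total jump rate is $kd\,\alpha(x)$. Comparing the joint densities of the jump times and positions shows that $(\vX_d(t))_{t\le T}$ is the RWM process under
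\begin{equation}\label{eq:density}
\PP=\Xi\cdot\PP^0,\qquad
\Xi=G_d(\tau_d(T))\exp\Big(kd\int_0^T\big(1-\alpha(Y_{N(t)})\big)dt\Big)\le e^{kdT}.
\end{equation}

\emph{Profiles.} Fix an integer $R\ge1$, so that $n=R/h$ is an integer. Write $[s]=\lfloor s/h\rfloor$, and let $P_d$ be the law of $(Y_0,\dots,Y_n)$ under $\PP^0$. Let $\widehat Y^i\in\Omega_R$ interpolate linearly between the points $(jh,Y^i_j)$, and let $M_d=d^{-1}\sum_i\delta_{\widehat Y^i}$. On $\{\tau_d(T)\le R\}$ we have $\vL_d=M_d[\tau_d]$.

A \emph{profile} is a triple $\yy=(\hat Q,\hat\sigma,\hat\beta)\in\Pp(\Omega_R)\times C[0,R]\times C[0,R]$ with $\hat\sigma\ge0$. The profile of $Q\in\Qq_R$ is $\yy(Q)=(Q,\sigma_Q,\beta_Q)$. The distance of the walk from a profile is
\[
D_d(\yy)=\max\Big\{\dist(M_d,\hat Q),\ \max_{j\le n}|\sigma(Y_j)-\hat\sigma(jh)|,\ \max_{j\le n}|\beta(Y_j)-\hat\beta(jh)|\Big\}.
\]
For $S\in[0,R]$, $\delta>0$ and $b>0$ put
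\begin{align*}
\Zz_d(\yy,\delta,S)&=\EE^0\big[G_d(S);\ D_d(\yy)\le\delta\big],\\
\Kk_S(Q)&=H(Q|\WW_R)+\int_0^S\Psi(\sigma_Q,m_Q)\,ds,\\
\Cc_b(\tau)&=\int_0^T\Big[\dot\tau\log\frac{\dot\tau}b-\dot\tau+b\Big]dt,\\
\Rr(\yy,\tau)&=k\int_0^T\Big[1-\Gamma\big(\hat\sigma(\tau(t)),\hat\beta(\tau(t))\big)\Big]dt\ \in[0,kT].
\end{align*}
We set $\Cc_b(\tau)=\infty$ unless $\tau$ is nondecreasing and absolutely continuous with $\tau(0)=0$. Restricting paths to a shorter interval does not increase relative entropy. So, for $Q\in\Qq_R$ and $\tau$ with values in $[0,R]$,
\begin{equation}\label{eq:split}
\Aa(Q[\tau],\tau)\le\Kk_{\tau(T)}(Q)+\Cc_k(\tau)-\Rr(\yy(Q),\tau).
\end{equation}
Equality holds if the path continues after time $\tau(T)$ with independent Brownian increments. We call such a $Q$ the \emph{Brownian extension} of its restriction to $[0,\tau(T)]$. Finally, with $\osc(w,\eta)=\sup_{|s-s'|\le\eta}|w_s-w_{s'}|$,
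\begin{equation}\label{eq:timechange}
\dist(Q'[\tau'],Q[\tau])\le\dist(Q',Q)+\int1\wedge\osc(w,\|\tau'-\tau\|_\infty)\,Q(dw).
\end{equation}

\subsection{General Results on Entropy and Large Deviations}
We use the chain rule, convexity and lower semicontinuity of relative entropy, the compactness of its sublevel sets, its decrease under measurable maps, and its superadditivity with respect to a product measure \citep{de}. We also use the entropy inequality
\begin{equation}\label{eq:DV}
\int\phi\,d\QQ\le H(\QQ|\PP)+\log\int e^\phi\,d\PP .
\end{equation}
If a random vector $\zeta$ has mean zero and $v$ is a constant vector, then expanding the Gaussian density gives
\begin{equation}\label{eq:shift}
H(\Law(v+\zeta)|\gamma)=\tfrac12|v|^2+H(\Law(\zeta)|\gamma).
\end{equation}

\begin{proposition}[Results from the literature]\label{prop:tools}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item On a filtered probability space, let $B$ be a Brownian motion in $\RR^k$, let $u$ be progressively measurable, and let $W_s=W_0+\int_0^su_r\,dr+B_s$ be adapted. Then
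\[
H(\Law(W)|\WW_R)\le H(\Law(W_0)|\nu)+\tfrac12\EE\int_0^R|u_s|^2ds .
\]
\item For $Q\in\Qq_R$, the canonical process under $Q$ has such a representation in its own filtration, with equality in (a). We call this $u$ the drift of $Q$.
\item Every law $\kappa$ on a Euclidean space has a coupling $(\zeta,Z)$ with $\gamma$ such that $\EE|\zeta-Z|^2\le2H(\kappa|\gamma)$. The coupling can be chosen measurably in $\kappa$.
\item Under $\PP^0$, $\tau_d$ satisfies the large deviation principle in $D([0,T];\RR)$ with speed $d$ and rate function $\Cc_k$. The sublevel sets of each $\Cc_b$ are compact in the uniform norm.
\end{enumerate}
\end{proposition}

Parts (a) and (b) are due to \citet{follmer}; see also \citet{leonard} and \citet{lehec}. Part (c) is the inequality of \citet{talagrand}, with measurable selection of optimal couplings \citep[Corollary 5.22]{villani}. Part (d) is the sample path principle for the Poisson process \citep{mogulskii}, since $hN$ and $N/d$ are exponentially equivalent.

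\subsection{Large Sets}
Finitely many profiles describe the walk up to an event of negligible probability.

\begin{lemma}[Finite cover]\label{lem:cover}
For all $K,\delta>0$ there is a finite set $\mathsf Y$ of profiles such that
\[
\limsup_{d\to\infty}\frac1d\log\PP^0\Big(\min_{\yy\in\mathsf Y}D_d(\yy)>\delta\Big)\le-K .
\]
\end{lemma}
\begin{proof}
Realise $Y_j=W_{jh}$, where $W^1,\dots,W^d$ are independent with law $\WW_R$. Let $\|w\|_*$ be the H\"older seminorm of exponent $1/4$. Choose a continuous $\chi\ge0$ with compact sublevel sets and $\int e^\chi d\nu<\infty$. By Fernique's theorem and (A2), the function
\[
\Upsilon(w)=\|w\|_*^2+|\grad V(w_0)|^2+\chi(w_0)
\]
has a finite exponential moment under $\WW_R$. For a large enough constant $A$, the event $E_1=\{\sum_i\Upsilon(W^i)\le Ad\}$ therefore fails with probability at most $e^{-Kd}$.

Let $f=f_{K'}$ be given by Lemma \ref{lem:fK}, with $K'=4(K+1)/\delta$. By Markov's inequality, for large $d$ the event
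\[
E_2=\Big\{\max_{j\le n}\sum_i|g_h-f|(Y^i_j)\le d\delta/4\Big\}
\]
fails with probability at most $(n+1)2^de^{-(K+1)d}$.

Consider the random profile
\[
\tilde\yy=\Big(\frac1d\sum_i\delta_{W^i},\ \ s\mapsto\sigma(W_s),\ \ s\mapsto h\sum_if(W^i_s)\Big).
\]
On $E_1$, its first component integrates $\Upsilon$ to at most $A$. Its other two components are bounded and $1/4$-H\"older, with constants independent of $d$, because $dh\le2$ and both $\grad V$ and $f$ are Lipschitz. By the theorems of Prohorov and Arzel\`a--Ascoli, $\tilde\yy$ then lies in a compact set that does not depend on $d$. On $E_1\cap E_2$ we have $D_d(\tilde\yy)\le\max\{h^{1/4}\sqrt A,\delta/2\}$, which equals $\delta/2$ for large $d$. Take $\mathsf Y$ to be a $\delta/2$-net of the compact set.
\end{proof}

\subsection{Controlled Walks}
Both bounds on $\Zz_d$ compare a walk with non-Gaussian increments to a Brownian motion with drift. A \emph{controlled walk} consists of the following objects on a space with filtration $(\Gg_s)_{s\le R}$:
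\begin{itemize}
\item a Brownian motion $B$ in $\RR^{kd}$, a progressively measurable $u$, and a $\Gg_0$-measurable $Y_0$;
\item for $0\le j<n$, a $\Gg_{jh}$-measurable $U_j$ and a $\Gg_{(j+1)h}$-measurable $\zeta_j$ with $\EE[\zeta_j|\Gg_{jh}]=0$.
\end{itemize}
From these we define
\[
Y_{j+1}=Y_j+hU_j+\sqrt h\,\zeta_j,\qquad W_s=Y_0+\int_0^su_r\,dr+B_s,\qquad Z_j=\frac{B_{(j+1)h}-B_{jh}}{\sqrt h}.
\]
Let $e_j$ be the unit vector in the direction of $\grad\vV(Y_j)$, or a fixed unit vector if this gradient vanishes. Put
\[
p_j=h\,U_j\cdot\grad\vV(Y_j),\qquad m_j=\beta(Y_j)+p_j .
\]
The quantities $\Delta_j$, $M_d$ and $D_d$ are the same functions of $Y$ as before. A sequence of controlled walks, with $d\to\infty$, is \emph{tame} if
\begin{gather*}
H(\Law(Y_0)|\nu^{\otimes d})+\EE\int_0^R|u_s|^2ds+\sum_{j<n}\EE|\zeta_j-Z_j|^2=O(d),\\
\EE\int_0^R|u_s-U_{[s]}|^2ds=o(d).
\end{gather*}

\begin{lemma}[A tame walk follows its diffusion]\label{lem:controlled}
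For a tame sequence the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\EE\dist(M_d,d^{-1}\sum_i\delta_{W^i})\to0$, and $\EE\sup_s|Y_{[s]}-W_s|^2=o(d)$.
\item $\EE\sup_s\big(\sigma(Y_{[s]})-d^{-1/2}|\grad\vV(W_s)|\big)^2\to0$, and $\EE\max_j\sigma(Y_j)^2=O(1)$.
\item $\EE\int_0^R|p_{[s]}-d^{-1}u_s\cdot\grad\vV(W_s)|\,ds\to0$.
\item $\sum_{j<n}\EE|\Delta_j-m_j-\sigma(Y_j)\,e_j\cdot\zeta_j|=O(\sqrt d)$.
\item If also $H(\Law(Y)|P_d)\le cd$, then for $f_K$ as in Lemma \ref{lem:fK},
\[
\limsup_{d\to\infty}\EE\sup_s\Big|\beta(Y_{[s]})-\frac1d\sum_if_K(W^i_s)\Big|\le\frac{c+1}K .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
\[
Y_j-W_{jh}=\int_0^{jh}(U_{[r]}-u_r)\,dr+\sqrt h\sum_{j'<j}(\zeta_{j'}-Z_{j'}).
\]
The last term is a martingale, and its final second moment is $h\cdot O(d)=O(1)$. Cauchy--Schwarz and Doob's inequality, applied to each block, give $\sum_i\EE\max_j|Y^i_j-W^i_{jh}|^2=o(d)$. Also
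\[
\osc(W^i,h)\le\sqrt h\,\|u^i\|_{L^2[0,R]}+\osc(B^i,h),
\]
so $\sum_i\EE\osc(W^i,h)^2=o(d)$. Hence $\omega_i=\sup\{|Y^i_j-W^i_s|:|s-jh|\le h\}$ satisfies $\sum_i\EE\omega_i^2=o(d)$. Both $\|\widehat Y^i-W^i\|_\infty$ and $\sup_s|Y^i_{[s]}-W^i_s|$ are at most $\omega_i$.

(ii) By \eqref{eq:DV} and (A2), $\EE|\grad\vV(Y_0)|^2=O(d)$. Since $\EE\sup_s|W_s-Y_0|^2=O(d)$, the Lipschitz bound gives $\EE\sup_s|\grad\vV(W_s)|^2=O(d)$. Together with (i) and $dh\to1$, this yields
\begin{equation}\label{eq:gradclose}
\EE\sup_s\big|\sqrt h\,\grad\vV(Y_{[s]})-d^{-1/2}\grad\vV(W_s)\big|^2\to0,
\end{equation}
and both claims follow.

(iii) In $L^2$ of probability times $ds$, the processes $d^{-1/2}u_s$ and $d^{-1/2}\grad\vV(W_s)$ are bounded. They differ by $o(1)$ from $\sqrt h\,U_{[s]}$ and $\sqrt h\,\grad\vV(Y_{[s]})$ respectively, by tameness and \eqref{eq:gradclose}. Apply Cauchy--Schwarz.

(iv) Put $v_j=hU_j+\sqrt h(\zeta_j-Z_j)$, so that $Y_{j+1}-Y_j=\sqrt hZ_j+v_j$. With $r$ as in Lemma \ref{lem:energy},
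\[
\Delta_j-m_j-\sigma(Y_j)\,e_j\cdot\zeta_j=r(Y_j,\sqrt hZ_j+v_j)-\beta(Y_j).
\]
Since $Z_j$ is independent of $Y_j$, that lemma bounds the sum in (iv) by
\[
nLh\sqrt{kd}+L\sum_{j<n}\EE\big[|v_j|\,(\sqrt h|Z_j|+|v_j|)\big].
\]
Tameness gives $\sum_j\EE|v_j|^2=h\cdot O(d)=O(1)$, and $\sum_jh\,\EE|Z_j|^2=Rkd$. By Cauchy--Schwarz the bound is $O(\sqrt d)$.

(v) Let $\phi=\max_{j\le n}\sum_i|g_h-f_K|(Y^i_j)$. For large $d$, Lemma \ref{lem:fK} gives $\EE^0e^{K\phi}\le(n+1)2^d$. By \eqref{eq:DV}, $\limsup h\,\EE\phi\le(c+\log2)/K$. Now $|\beta(Y_j)-h\sum_if_K(Y^i_j)|\le h\phi$. Since $f_K$ is bounded and Lipschitz, (i) allows us to replace $h\sum_if_K(Y^i_{[s]})$ by $d^{-1}\sum_if_K(W^i_s)$.
\end{proof}

\subsection{Asymptotics of the Weighted Walk}

\subsubsection{The Lower Bound}
\begin{proposition}\label{prop:lower}
For $Q\in\Qq_R$, $\delta>0$ and $S\in[0,R]$,
\[
\liminf_{d\to\infty}\frac1d\log\Zz_d(\yy(Q),\delta,S)\ge-\Kk_S(Q).
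\]
\end{proposition}
\begin{proof}
\emph{Construction.} Let $(W^i,u^i,B^i)$, $i\le d$, be independent copies of the representation of $Q$ in Proposition \ref{prop:tools}(b). Set $Y_0=W_0$, $U_0=0$, and $U_j=h^{-1}\int_{(j-1)h}^{jh}u_s\,ds$ for $j\ge1$. The maps $u\mapsto U_{[\cdot]}$ are contractions of $L^2[0,R]$ and converge strongly to the identity. By dominated convergence in a single block, $\EE\int|u_s-U_{[s]}|^2ds=o(d)$.

We define $\zeta_j$ recursively. For $j<n_S$, let $\kappa_j=\kappa_{\sigma(Y_j),m_j}$ be the centred law on $\RR$ given by Lemma \ref{lem:Psi}(a). For $j\ge n_S$ let $\kappa_j=\gamma$. Generate $\eta_j$ with law $\kappa_j$ from a new independent uniform variable, which joins the filtration at time $(j+1)h$. Put
\[
\zeta_j=Z_j+(\eta_j-e_j\cdot Z_j)\,e_j .
\]
Given $\Gg_{jh}$, the component of $\zeta_j$ along $e_j$ has law $\kappa_j$, and the orthogonal component is an independent standard Gaussian. So $\zeta_j$ is conditionally centred, with relative entropy $H(\kappa_j|\gamma)$. Since $\kappa_j$ has variance at most one, $\EE|\zeta_j-Z_j|^2\le2$. The sequence is therefore tame.

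\emph{Cost.} Let $\QQ_d$ be the law of $(Y_0,\dots,Y_n)$. The conditional law of an increment given $Y_0,\dots,Y_j$ is a mixture of its conditional laws given $\Gg_{jh}$. The chain rule, convexity and \eqref{eq:shift} give
\begin{align*}
H(\QQ_d|P_d)&\le dH(Q_0|\nu)+\sum_{j<n}\EE\Big[\frac h2|U_j|^2+H(\kappa_j|\gamma)\Big]\\
&\le dH(Q|\WW_R)+\sum_{j<n_S}\EE H(\kappa_j|\gamma).
\end{align*}
This is $O(d)$, by $H(\kappa_j|\gamma)\le\sigma(Y_j)$ and Lemma \ref{lem:controlled}(ii). By Lemma \ref{lem:controlled}(iv) and the optimality of $\kappa_j$,
\begin{equation}\label{eq:costlower}
\mathcal E_d:=H(\QQ_d|P_d)+\sum_{j<n_S}\EE(\Delta_j)_+
\le dH(Q|\WW_R)+\sum_{j<n_S}\EE\Psi(\sigma(Y_j),m_j)+O(\sqrt d).
\end{equation}

\emph{Convergence.} The law of large numbers holds in mean for integrable random elements of a separable Banach space. Apply it in $C[0,R]$ to $|\grad V(W^i_\cdot)|^2$ and $f_K(W^i_\cdot)$, and in $L^1[0,R]$ to $u^i_\cdot\cdot\grad V(W^i_\cdot)$. These are integrable by Lemma \ref{lem:finite}(a). Combine the results with Lemma \ref{lem:controlled}(ii),(iii),(v) and Lemma \ref{lem:finite}(c),(d), and let $K\to\infty$. We obtain
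\[
\EE\sup_s|\sigma(Y_{[s]})-\sigma_Q(s)|+\EE\sup_s|\beta(Y_{[s]})-\beta_Q(s)|+\EE\int_0^R|m_{[s]}-m_Q(s)|\,ds\to0 .
\]
By Lemma \ref{lem:controlled}(i), also $M_d\to Q$ in probability. Hence $q_d=\QQ_d(D_d(\yy(Q))\le\delta)$ tends to one. Since $\Psi$ is Lipschitz, \eqref{eq:costlower} gives $\limsup\mathcal E_d/d\le\Kk_S(Q)$.

Finally, let $\varphi=d\QQ_d/dP_d$. Then $\Zz_d\ge\EE_{\QQ_d}[G_d(S)/\varphi;\,D_d\le\delta]$. The integral of $\log\varphi$ with respect to $\QQ_d$ over any event is at most $H(\QQ_d|P_d)+1/e$, because $x\log x\ge-1/e$. Jensen's inequality on $\{D_d\le\delta\}$ now gives
\[
\log\Zz_d(\yy(Q),\delta,S)\ge\log q_d-\frac{\mathcal E_d+1/e}{q_d}.\qedhere
\]
\end{proof}

\subsubsection{The Upper Bound}
A vanishing fraction of blocks far from the origin can change $\sigma(Y_j)$ by order one at an entropy cost of order $d$. A weak limit of $M_d$ would lose track of those blocks. We keep them by using the average law of a block at a large but finite $d$.

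\begin{proposition}\label{prop:upper}
Let $\yy=(\hat Q,\hat\sigma,\hat\beta)$ be a profile, $\delta>0$ and $S\in[0,R]$. Suppose that
\[
c:=-\limsup_{d\to\infty}\frac1d\log\Zz_d(\yy,\delta,S)<\infty .
\]
Then there is $Q\in\Qq_R$ with $\dist(\yy(Q),\yy)\le2\delta$ and $\Kk_S(Q)\le c+(2R+1)\delta$.
\end{proposition}
\begin{proof}
\emph{Entropy decomposition.} Work along a subsequence attaining the upper limit. Let $(Y_0,\dots,Y_n)$ have the law
\[
\QQ_d=\Zz_d^{-1}\,G_d(S)\,\mathbf 1_{\{D_d(\yy)\le\delta\}}\cdot P_d .
\]
Then $-\log\Zz_d=H(\QQ_d|P_d)+\sum_{j<n_S}\EE(\Delta_j)_+$. Both terms are nonnegative, so both are $O(d)$.

Let $hU_j$ be the conditional mean of $Y_{j+1}-Y_j$ given $Y_0,\dots,Y_j$. It exists because the conditional law has finite entropy relative to a Gaussian. Define $\zeta_j$ by $Y_{j+1}=Y_j+hU_j+\sqrt h\zeta_j$, and let $\kappa_j$ be its conditional law, a centred law on $\RR^{kd}$. Put $u_s=U_{[s]}$. The chain rule and \eqref{eq:shift} give
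\begin{equation}\label{eq:chain}
H(\QQ_d|P_d)=H(\Law(Y_0)|\nu^{\otimes d})+\frac12\EE\int_0^R|u_s|^2ds+\sum_{j<n}\EE H(\kappa_j|\gamma).
\end{equation}

\emph{Construction of a Brownian motion.} For each $j$, take the coupling of $\kappa_j$ and $\gamma$ from Proposition \ref{prop:tools}(c). Given the whole path $Y$, draw $Z_0,\dots,Z_{n-1}$ independently, with $Z_j$ drawn from the conditional law of the second coordinate of this coupling given that the first equals $\zeta_j$. The kernel for $Z_j$ depends only on $Y_0,\dots,Y_{j+1}$. Hence, given the $\sigma$-field $\mathcal H_j$ generated by $Y_0,\dots,Y_j,Z_0,\dots,Z_{j-1}$, the pair $(\zeta_j,Z_j)$ is distributed as the chosen coupling. In particular $Z_j$ is standard Gaussian and independent of $\mathcal H_j$. Also $\EE[\zeta_j|\mathcal H_j]=0$, and
\[
\sum_{j<n}\EE|\zeta_j-Z_j|^2\le2\sum_{j<n}\EE H(\kappa_j|\gamma)=O(d).
\]
Set $B_{jh}=\sqrt h\sum_{j'<j}Z_{j'}$, and fill in the intervals with independent Brownian bridges. Let $\Gg_s$ be generated by $\mathcal H_{[s]}$ and $(B_r)_{r\le s}$. The increment path of $B$ on $[jh,(j+1)h]$ is Brownian, independent of $\Gg_{jh}$, and $\Gg_{(j+1)h}$-measurable. So $B$ is a $(\Gg_s)$-Brownian motion, and we have a tame sequence of controlled walks.

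\emph{The average law of a block.} Let $Q^d=d^{-1}\sum_i\Law(W^i)$. Convexity, Proposition \ref{prop:tools}(a) and superadditivity give
\begin{equation}\label{eq:meanentropy}
dH(Q^d|\WW_R)\le H(\Law(Y_0)|\nu^{\otimes d})+\frac12\EE\int_0^R|u_s|^2ds=O(d).
\end{equation}
By definition, and by Lemma \ref{lem:finite}(d) applied to each block,
\[
\sigma_{Q^d}(s)^2=d^{-1}\EE|\grad\vV(W_s)|^2,\qquad
m_{Q^d}(s)=\beta_{Q^d}(s)+d^{-1}\EE[u_s\cdot\grad\vV(W_s)].
\]
Use Lemma \ref{lem:controlled}(ii),(iii),(v) and Lemma \ref{lem:finite}(c), and let $K\to\infty$. This shows that each of
\begin{equation}\label{eq:meanclose}
\sup_s\big|\sigma_{Q^d}(s)-\|\sigma(Y_{[s]})\|_{L^2}\big|,\quad
\sup_s\big|\beta_{Q^d}(s)-\EE\beta(Y_{[s]})\big|,\quad
\int_0^R\big|m_{Q^d}(s)-\EE m_{[s]}\big|ds
\end{equation}
tends to zero. Convexity of the Kantorovich distance and Lemma \ref{lem:controlled}(i) give $\dist(Q^d,\hat Q)\le\EE\dist(M_d,\hat Q)+o(1)$. Since $D_d(\yy)\le\delta$ almost surely and $\hat\sigma,\hat\beta$ are uniformly continuous, we conclude that
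\begin{equation}\label{eq:profileclose}
\dist(\yy(Q^d),\yy)\le\delta+o(1).
\end{equation}

\emph{Cost.} The conditional law of $e_j\cdot\zeta_j$ given $Y_0,\dots,Y_j$ is centred. Its entropy relative to the standard normal law is at most $H(\kappa_j|\gamma)$. By Lemma \ref{lem:Psi}(a),
\[
\EE\big[H(\kappa_j|\gamma)+(m_j+\sigma(Y_j)\,e_j\cdot\zeta_j)_+\big]\ge\EE\Psi(\sigma(Y_j),m_j).
\]
Combine this with \eqref{eq:chain}, \eqref{eq:meanentropy} and Lemma \ref{lem:controlled}(iv). Using $\Psi\ge0$ and $dh\to1$, we get
\[
c+o(1)\ge H(Q^d|\WW_R)+\int_0^S\EE\Psi(\sigma(Y_{[s]}),m_{[s]})\,ds .
\]
The function $\Psi$ is $1$-Lipschitz in $\sigma$ and convex in $m$, so
\[
\EE\Psi(\sigma(Y_j),m_j)\ge\Psi(\hat\sigma(jh),\EE m_j)-\delta .
\]
By \eqref{eq:meanclose}, \eqref{eq:profileclose} and the Lipschitz property in both variables, $c+o(1)\ge\Kk_S(Q^d)-2R\delta$. Take $Q=Q^d$ for a large $d$ in the subsequence.
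\end{proof}

\subsection{Proof of Part (a)}\label{sub:parta}
\emph{Compactness.} Since $\Psi\ge0$, an admissible pair with $\Aa\le c$ satisfies
\[
H(Q|\WW_{\tau(T)})+\Cc_k(\tau)\le c+kT .
\]
The clocks of such pairs lie in a uniformly compact set, so $\tau(T)\le R$ for a fixed integer $R$. Their Brownian extensions to $[0,R]$ lie in a sublevel set of $H(\cdot|\WW_R)$, which is compact. By \eqref{eq:timechange}, $\{\Aa\le c\}$ is relatively compact. The closed set $\{\Ii\le c\}$ lies in the closure of $\{\Aa\le c+1\}$, so it is compact.

\emph{Cells.} Let $\yy=(\hat Q,\hat\sigma,\hat\beta)$ be a profile and $0<\delta<1$. Call $\eta\in(0,\delta^2]$ \emph{fine} for $\yy$ if each of
\[
\osc(\hat\sigma,\eta),\qquad\osc(\hat\beta,\eta),\qquad\int1\wedge\osc(w,\eta)\,\hat Q(dw)
\]
is at most $\delta$. Every sufficiently small $\eta$ is fine. For such $\eta$, and $\tau$ with $\Cc_k(\tau)<\infty$ and $\tau(T)\le R-1$, define the cell
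\[
\mathsf C_d=\{D_d(\yy)\le\delta,\ \|\tau_d-\tau\|_\infty\le\eta\}.
\]
On this event, \eqref{eq:timechange} gives
\begin{equation}\label{eq:cellclose}
\dist\big((\vL_d,\tau_d),(\hat Q[\tau],\tau)\big)\le2\delta .
\end{equation}
Lemmas \ref{lem:energy}(c) and \ref{lem:Gamma} give, uniformly on the event,
\[
\Big|k\int_0^T\big(1-\alpha(Y_{N(t)})\big)dt-\Rr(\yy,\tau)\Big|\le4kT\delta+o(1).
\]
As $\tau$ is continuous, the map $\tau'\mapsto\|\tau'-\tau\|_\infty$ is continuous in the Skorohod topology. Now use \eqref{eq:density}, the monotonicity of $G_d$, the independence of $Y$ and $N$ under $\PP^0$, and Proposition \ref{prop:tools}(d). With $S_+=\tau(T)+\eta$ and $S_-=(\tau(T)-\eta)_+$, we obtain
\begin{align}
\liminf\frac1d\log\PP(\mathsf C_d)&\ge\liminf\frac1d\log\Zz_d(\yy,\delta,S_+)-\Cc_k(\tau)+\Rr(\yy,\tau)-4kT\delta,\label{eq:celllower}\\
\limsup\frac1d\log\PP(\mathsf C_d)&\le\limsup\frac1d\log\Zz_d(\yy,\delta,S_-)-\inf_{\|\tau'-\tau\|_\infty\le\eta}\Cc_k(\tau')\notag\\
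&\qquad+\Rr(\yy,\tau)+4kT\delta.\label{eq:cellupper}
\end{align}

\emph{Open sets.} Let $(\mu,\tau)\in O$ have finite action. Take an integer $R\ge\tau(T)+1$, let $Q$ be the Brownian extension, and let $\yy=\yy(Q)$. For small $\delta$, \eqref{eq:cellclose} shows that $(\vL_d,\tau_d)\in O$ on the cell. Apply \eqref{eq:celllower} and Proposition \ref{prop:lower}, and let $\delta\to0$. By the equality case of \eqref{eq:split},
\[
\liminf\frac1d\log\PP((\vL_d,\tau_d)\in O)\ge-\Aa(\mu,\tau).
\]
Since $O$ is open, $\inf_O\Aa=\inf_O\Ii$, and the lower bound follows. The case $O=\Xx$ shows that $\Aa\ge0$, and hence $\Ii\ge0$.

\emph{Closed sets.} Fix $K>0$ and let $\mathsf T=\{\Cc_k\le K\}$. Take an integer $R\ge1+\max_{\mathsf T}\tau(T)$. Let $0<\delta<1$, and let $\mathsf Y$ be given by Lemma \ref{lem:cover}. Below, $C$ denotes constants that may depend on $K$, but not on $\delta$ or $d$.

For each $\tau\in\mathsf T$ choose $\eta_\tau$ that is fine for every $\yy\in\mathsf Y$. By lower semicontinuity we may also require $\Cc_k\ge\Cc_k(\tau)-\delta$ on the closed uniform ball of radius $\eta_\tau$ about $\tau$. Finitely many of the corresponding open balls cover $\mathsf T$. Pairing them with the profiles in $\mathsf Y$ gives finitely many cells. By Lemma \ref{lem:cover}, Proposition \ref{prop:tools}(d) and $\Xi\le e^{kdT}$, the complement of their union has $\PP$-probability at most $e^{-(K-kT)d+o(d)}$.

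Consider one of these cells, with data $(\yy,\tau,\eta)$, that meets $\{(\vL_d,\tau_d)\in F\}$ for some $d$. Put $c=-\limsup d^{-1}\log\Zz_d(\yy,\delta,S_-)$. If $c>K$, the right side of \eqref{eq:cellupper} is at most $-(K-kT)+C\delta$.

If $c\le K$, take $Q$ from Proposition \ref{prop:upper}. Then $H(Q|\WW_R)\le K+2R+1$. By Lemma \ref{lem:finite} and $\Psi(\sigma,m)\le|m|+\sigma$, the function $\Psi(\sigma_Q,m_Q)$ has norm at most $C$ in $L^2[0,R]$. Hence
\[
\Kk_{\tau(T)}(Q)\le\Kk_{S_-}(Q)+C\sqrt\eta\le c+C\delta .
\]
Also $|\Rr(\yy(Q),\tau)-\Rr(\yy,\tau)|\le4kT\delta$. By \eqref{eq:split}, the right side of \eqref{eq:cellupper} is at most $-\Aa(Q[\tau],\tau)+C\delta$. By \eqref{eq:timechange} and \eqref{eq:cellclose}, the point $(Q[\tau],\tau)$ lies in the closed $4\delta$-neighbourhood $F^{4\delta}$ of $F$.

Summing over the cells and using $\Aa\ge\Ii$ gives
\[
\limsup\frac1d\log\PP((\vL_d,\tau_d)\in F)\le-\min\Big\{K-kT,\ \inf_{F^{4\delta}}\Ii\Big\}+C\delta .
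\]
Since $\Ii$ has compact sublevel sets, $\inf_{F^{4\delta}}\Ii\to\inf_F\Ii$ as $\delta\to0$. Let $\delta\to0$ and then $K\to\infty$. \qed

\subsection{Proof of Parts (b) and (c)}
Let $\nu=\pi$. Stationarity is used through the following bound.

\begin{lemma}[The action controls every marginal]\label{lem:marginal}
If $(Q[\tau],\tau)$ is admissible, then $H(Q_s|\pi)\le\Aa(Q[\tau],\tau)$ for all $s\le\tau(T)$.
\end{lemma}
\begin{proof}
Choose $t$ with $\tau(t)=s$. The map $\mu\mapsto\mu_t$ is continuous at $Q[\tau]$, since this law is carried by continuous paths. By part (a), for every $\delta>0$,
\[
\liminf\frac1d\log\PP\big(\dist(\vL_{d,t},Q_s)\le\delta\big)\ge-\Aa(Q[\tau],\tau).
\]
By stationarity, $\vL_{d,t}$ is the empirical measure of an independent sample from $\pi$. Sanov's theorem \citep[Theorem 6.2.10]{dz} bounds the left side by $-\inf\{H(\rho|\pi):\dist(\rho,Q_s)\le\delta\}$. Let $\delta\to0$ and use lower semicontinuity.
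\end{proof}

Both remaining arguments concern a sequence $(\mu^p,\tau_p)\to(\mu,\tau)$ of bounded action. Let $Q^p$ be the Brownian extensions to a common interval $[0,R]$, and let $u^p$ be their drifts. By the compactness argument of Subsection \ref{sub:parta}, the entropies $H(Q^p|\WW_R)$ are bounded. After passing to a subsequence, $\tau_p\to\tau$ uniformly, $Q^p\to Q\in\Qq_R$, and $\mu=Q[\tau]$.

\begin{proof}[Proof of (b)]
The upper bound with $F=\Xx$ and compactness of the sublevel sets show that $\Ii$ has a zero. Let $(\mu,\tau)$ be any zero, and take a sequence as above with $\epsilon_p=\Aa(\mu^p,\tau_p)\to0$.

Let $\phi$ be either $|\grad V|^2$ or $g_0$. By Proposition \ref{prop:a1}, $\phi$ has exponential moments near zero under $\pi$, and its mean is $J$ or $J/2$ respectively. Lemma \ref{lem:marginal} and \eqref{eq:DV}, applied to $\pm\theta(\phi-\int\phi\,d\pi)$, give
\[
\Big|\int\phi\,dQ^p_s-\int\phi\,d\pi\Big|\le\frac{\epsilon_p}\theta+C\theta
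\]
for $s\le\tau_p(T)$ and small $\theta>0$. Hence $\sigma_{Q^p}^2\to J$ and $\beta_{Q^p}\to J/2$, uniformly on $[0,\tau_p(T)]$.

By Lemmas \ref{lem:finite}(d) and \ref{lem:Psi}(c), and by completing the square,
\[
\tfrac12\EE|u^p_s|^2+\Psi(\sigma_{Q^p},m_{Q^p})\ge
\tfrac12\EE\big|u^p_s+\tfrac12\grad V(w_s)\big|^2+\frac{\beta_{Q^p}}2-\frac{\sigma_{Q^p}^2}4-\log\big(2\Phi(-\sigma_{Q^p}/2)\big).
\]
The sum of the last three terms tends to $-\log a$, and $\Gamma(\sigma_{Q^p},\beta_{Q^p})\to a$, both uniformly on $[0,\tau_p(T)]$. Substituting in \eqref{eq:action} gives
\[
\epsilon_p+o(1)\ge H(Q^p_0|\pi)+\frac12\EE\int_0^{\tau_p(T)}\big|u^p_s+\tfrac12\grad V(w_s)\big|^2ds+\Cc_{ka}(\tau_p).
\]
The three terms on the right are nonnegative, so each tends to zero. By lower semicontinuity $\Cc_{ka}(\tau)=0$, that is, $\tau=\tau_\star$.

Under $Q^p$, let $\tilde w$ solve $d\tilde w=-\frac12\grad V(\tilde w)\,ds+dB$ with $\tilde w_0=w_0$, where $B$ is the Brownian motion driving $w$. Gronwall's inequality gives $\EE\sup_{s\le\tau_p(T)}|w_s-\tilde w_s|^2\to0$. By Pinsker's inequality, the law of $\tilde w$ tends in total variation to the law $Q^\star$ of the solution started from $\pi$. With \eqref{eq:timechange}, it follows that $\mu^p\to Q^\star[\tau_\star]=\mu_\star$.
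\end{proof}

\begin{proof}[Proof of (c)]
We show that $\Aa$ is lower semicontinuous. Take a sequence as above with $\Aa(\mu^p,\tau_p)\to c<\infty$. Lemma \ref{lem:finite}(c) and $Q^p\to Q$ give $\beta_{Q^p}\to\beta_Q$ uniformly.

Put $\phi_A=(|\grad V|^2-A)_+$. By Lemma \ref{lem:marginal} and \eqref{eq:DV}, for every $\theta>0$ and $s\le\tau_p(T)$,
\[
\int\phi_A\,dQ^p_s\le\frac1\theta\Big(\sup_p\Aa(\mu^p,\tau_p)+\log\int e^{\theta\phi_A}d\pi\Big).
\]
By (A3), the logarithm tends to zero as $A\to\infty$. Since $\theta$ is arbitrary,
\begin{equation}\label{eq:ui}
\lim_{A\to\infty}\ \sup_p\sup_{s\le\tau_p(T)}\int\phi_A\,dQ^p_s=0 .
\end{equation}
Also $\EE_Q\sup_s\phi_A(w_s)\to0$, by Lemma \ref{lem:finite}(a). The function $|\grad V|^2\wedge A$ is bounded and Lipschitz, so $\sup_{s\le\tau_p(T)}|\sigma_{Q^p}(s)-\sigma_Q(s)|\to0$. In particular $\Rr(\yy(Q^p),\tau_p)\to\Rr(\yy(Q),\tau)$.

The entropy and $\Cc_k$ are lower semicontinuous, so only the integral of $\Psi$ remains. If $\tau(T)=0$, its lower semicontinuity follows from $\Psi\ge0$. Otherwise fix $S<\tau(T)$ and consider $p$ with $\tau_p(T)\ge S$. For $s\le S$, Lemma \ref{lem:finite}(b) writes $V(w_s)-V(w_0)$ under $Q^p$ as $\int_0^su^p_r\cdot\grad V(w_r)\,dr$ plus terms that are bounded in $L^2$ uniformly in $p$. Moreover
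\[
\int_0^s|u^p_r\cdot\grad V(w_r)|\,dr\le\sqrt A\int_0^S|u^p_r|\,dr+\int_0^S|u^p_r|\,\phi_A(w_r)^{1/2}dr .
\]
For fixed $A$ the first term is bounded in $L^2$. By \eqref{eq:ui}, the second is uniformly small in $L^1$ when $A$ is large. So $V(w_s)-V(w_0)$ is uniformly integrable under the laws $Q^p$, and $\int_0^sm_{Q^p}\to\int_0^sm_Q$.

The functions $m_{Q^p}$ are bounded in $L^2[0,S]$, so they converge weakly to $m_Q$. The functional $m\mapsto\int_0^S\Psi(\sigma_Q,m)\,ds$ is convex and continuous on $L^2[0,S]$, hence weakly lower semicontinuous. Since $\Psi$ is nonnegative and Lipschitz in $\sigma$,
\[
\liminf_p\int_0^{\tau_p(T)}\Psi(\sigma_{Q^p},m_{Q^p})\,ds\ge\int_0^S\Psi(\sigma_Q,m_Q)\,ds .
\]
Let $S\uparrow\tau(T)$. Then \eqref{eq:split} gives $\Aa(\mu,\tau)\le c$.
\end{proof}

\section{Consequences of a Lipschitz Score}\label{sec:gll}

\subsection{Moments and Energy Increments}
\begin{proof}[Proof of Proposition \ref{prop:a1}]
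By (A1), $V(x+z)\le V(x)+z\cdot\grad V(x)+L|z|^2/2$. Since $\int e^{-V(x+z)}dx=1$, this gives $\int e^{-z\cdot\grad V}d\pi\le e^{L|z|^2/2}$. Averaging over $z\sim\Nn(0,2\epsilon I_k)$, with $2\epsilon L<1$, proves (A2). The statement about the Hessian is Rademacher's theorem. For smooth compactly supported $\chi$, integration by parts gives
\[
\int\chi\,\grad^2V\,d\pi=\int\chi\,\grad V\,\grad V'\,d\pi-\int\grad V\,\grad\chi'\,d\pi .
\]
Let $\chi$ increase to $1$ with $\grad\chi\to0$ uniformly.
\end{proof}

The next estimates hold at every configuration, however atypical.

\begin{lemma}[Uniform Gaussian approximation]\label{lem:energy}
Let $r(x,z)=\vV(x+z)-\vV(x)-z\cdot\grad\vV(x)$, and let $Z$ be standard Gaussian in $\RR^{kd}$. For all $x,z,v\in\RR^{kd}$:
\begin{enumerate}[label=(\alph*)]
\item $|r(x,z+v)-r(x,z)|\le L|v|(|z|+|v|)$;
\item $\EE|r(x,\sqrt hZ)-\beta(x)|\le Lh\sqrt{kd}$;
\item $|\alpha(x)-\Gamma(\sigma(x),\beta(x))|\le Lh\sqrt{kd}$.
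\end{enumerate}
\end{lemma}
\begin{proof}
We have $|\grad_zr(x,z)|=|\grad\vV(x+z)-\grad\vV(x)|\le L|z|$, which gives (a). The mean of $r(x,\sqrt hZ)$ is $\beta(x)$. By the Gaussian Poincar\'e inequality its variance is at most $h\,\EE|L\sqrt hZ|^2=L^2h^2kd$, which gives (b). Finally, $\sqrt hZ\cdot\grad\vV(x)$ has the law of $\sigma(x)\xi$, and $y\mapsto e^{-y_+}$ is $1$-Lipschitz. So (c) follows from (b).
\end{proof}

The Hessian of $V$ need not be continuous. The following lemma replaces it by a continuous function at a negligible exponential cost. Write $\nu_s=\nu*\Nn(0,sI_k)$.

\begin{lemma}[Replacing the Hessian]\label{lem:fK}
For every $K>0$ there are a bounded Lipschitz function $f_K$ and $h_K>0$ such that
\[
\int e^{K|g_h-f_K|}\,d\nu_s\le2\qquad\text{for all }0\le h\le h_K\text{ and }0\le s\le R .
\]
\end{lemma}
\begin{proof}
At each point where $\grad V$ is differentiable, Taylor's formula and dominated convergence give $g_h\to g_0$ as $h\to0$. Let $f^p$ be mollifications of $g_0$ converging to it almost everywhere. They are Lipschitz and uniformly bounded. If the lemma failed, there would be $h_p\to0$ and $s_p\in[0,R]$ with $\int e^{K|g_{h_p}-f^p|}d\nu_{s_p}>2$. Along a subsequence $s_p\to s$, and then $\nu_{s_p}\to\nu_s$ in $L^1(\RR^k)$, because $\nu$ is a density. The integrands are uniformly bounded and tend to $1$ almost everywhere. The integrals therefore tend to $1$, which is a contradiction.
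\end{proof}

\subsection{Path Laws of Finite Entropy}
\begin{lemma}\label{lem:finite}
Let $W$ be as in Proposition \ref{prop:tools}(a), with law $Q$, and suppose that
\[
H(Q_0|\nu)+\tfrac12\EE\int_0^R|u_s|^2ds\le c .
\]
Then the following hold, with $C$ depending only on $c$, $R$, $V$ and $\nu$.
\begin{enumerate}[label=(\alph*)]
\item $\EE\sup_{s\le R}|\grad V(W_s)|^2\le C$, and $\sigma_Q$ is continuous.
\item For every differentiable $\varphi$ with Lipschitz gradient,
\[
\varphi(W_s)-\varphi(W_0)=\int_0^s\grad\varphi(W_r)\cdot dB_r+\int_0^s\Big[u_r\cdot\grad\varphi(W_r)+\tfrac12\tr\grad^2\varphi(W_r)\Big]dr .
\]
\item $\sup_s|\beta_Q(s)-\EE f_K(W_s)|\le(c+1)/K$ for every $K>0$, and $\beta_Q$ is continuous.
\item The function $s\mapsto\EE[V(W_s)-V(W_0)]$ is absolutely continuous. Its derivative is $m_Q(s)=\beta_Q(s)+\EE[u_s\cdot\grad V(W_s)]$ almost everywhere, and $\|m_Q\|_{L^2[0,R]}\le C$.
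\end{enumerate}
By Proposition \ref{prop:tools}(b), the lemma applies to every $Q\in\Qq_R$ with $c=H(Q|\WW_R)$.
\end{lemma}
\begin{proof}
(a) Inequality \eqref{eq:DV} and (A2) bound $\EE|\grad V(W_0)|^2$. Also $|\grad V(W_s)|\le|\grad V(W_0)|+L|W_s-W_0|$ and $\EE\sup_s|W_s-W_0|^2\le C$. Continuity follows by dominated convergence.

(b) Apply It\^o's formula to mollifications of $\varphi$. They converge pointwise and their gradients converge uniformly. Their Hessians converge boundedly and almost everywhere. Each $W_r$ has a density, since $Q\ll\WW_R$, so every term passes to the limit in probability.

(c) We have $H(Q_s|\nu_s)\le H(Q|\WW_R)\le c$. By \eqref{eq:DV} and Lemma \ref{lem:fK} with $h=0$, $K\,\EE|g_0-f_K|(W_s)\le c+\log2$. In particular $\beta_Q$ is a uniform limit of continuous functions.

(d) Take expectations in (b) with $\varphi=V$. The stochastic integral is a martingale by (a). The bound follows from $|m_Q(s)|\le kL/2+\sigma_Q(s)(\EE|u_s|^2)^{1/2}$.
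\end{proof}

\begin{thebibliography}{99}
\bibitem[Brascamp and Lieb(1976)]{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[Budhiraja et~al.(2012)]{bdf} A.~Budhiraja, P.~Dupuis and M.~Fischer. Large deviation properties of weakly interacting processes via weak convergence methods. \emph{Ann. Probab.} 40, 2012.
\bibitem[Dawson and G\"artner(1987)]{dg} D.~A. Dawson and J.~G\"artner. Large deviations from the McKean--Vlasov limit for weakly interacting diffusions. \emph{Stochastics} 20, 1987.
\bibitem[Dembo and Zeitouni(1998)]{dz} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd edition. Springer, 1998.
\bibitem[Dobson et~al.(2026)]{dsz} P.~Dobson, J.~M. Sanz-Serna and K.~C. Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586, 2026.
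\bibitem[Dupuis and Ellis(1997)]{de} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem[Durmus et~al.(2017)]{durmus} A.~Durmus, S.~Le~Corff, E.~Moulines and G.~O. Roberts. Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. \emph{J. Appl. Probab.} 54, 2017. arXiv:1604.06664.
\bibitem[F\"ollmer(1985)]{follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer, 1985.
\bibitem[Heydecker(2023)]{heydecker} D.~Heydecker. Large deviations of Kac's conservative particle system and energy nonconserving solutions to the Boltzmann equation: a counterexample to the predicted rate function. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem[Jourdain et~al.(2015)]{jlm} B.~Jourdain, T.~Leli\`evre and B.~Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. \emph{Ann. Appl. Probab.} 25, 2015.
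\bibitem[Kipnis and Landim(1999)]{kl} C.~Kipnis and C.~Landim. \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.
\bibitem[Lehec(2013)]{lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem[L\'eonard(2012)]{leonard} C.~L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}. Springer, 2012.
\bibitem[Milinanni(2024)]{milinanni} F.~Milinanni. Large deviation-based tuning schemes for Metropolis--Hastings algorithms. arXiv:2409.20337, 2024.
\bibitem[Milinanni and Nyquist(2023)]{mn1} F.~Milinanni and P.~Nyquist. A large deviation principle for the empirical measures of Metropolis--Hastings chains. arXiv:2304.02775, 2023.
\bibitem[Milinanni and Nyquist(2024)]{mn2} F.~Milinanni and P.~Nyquist. Large deviations for Independent Metropolis Hastings and Metropolis-adjusted Langevin algorithm. arXiv:2403.08691, 2024.
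\bibitem[Mogulskii(1993)]{mogulskii} A.~A. Mogulskii. Large deviations for processes with independent increments. \emph{Ann. Probab.} 21, 1993.
\bibitem[Negrea(2019)]{negrea} J.~Negrea. Optimal scaling and shaping of Random Walk Metropolis via diffusion limits of block-I.I.D. targets. arXiv:1902.06603, 2019.
\bibitem[Ning(2022)]{ning} N.~Ning. Convergence of Dirichlet forms for MCMC optimal scaling with dependent target distributions on large graphs. arXiv:2210.17042, 2022.
\bibitem[Roberts et~al.(1997)]{rgg} G.~O. Roberts, A.~Gelman and W.~R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 1997.
\bibitem[Sznitman(1991)]{sznitman} A.-S. Sznitman. Topics in propagation of chaos. In Lecture Notes in Mathematics 1464. Springer, 1991.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
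\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Wang et~al.(2010)]{www} R.~Wang, X.~Wang and L.~Wu. Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition. \emph{Statist. Probab. Lett.} 80, 2010.
\bibitem[Yang et~al.(2020)]{yrr} J.~Yang, G.~O. Roberts and J.~S. Rosenthal. Optimal scaling of random-walk Metropolis algorithms on general target distributions. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem[Zanella et~al.(2017)]{zbk} G.~Zanella, M.~B\'edard and W.~S. Kendall. A Dirichlet form approach to MCMC optimal scaling. \emph{Stochastic Process. Appl.} 127, 2017.
\end{thebibliography}

\appendix
\section{Additional Lemmas for the Proof of the Large Deviation Principle}\label{app}

\begin{lemma}[The acceptance function]\label{lem:Gamma}
$\Gamma$ takes values in $[0,1]$ and is $1$-Lipschitz in each variable. Moreover $\Gamma(\sigma,\sigma^2/2)=2\Phi(-\sigma/2)$.
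\end{lemma}
\begin{proof}
The first statement holds because $y\mapsto e^{-y_+}$ is $1$-Lipschitz with values in $[0,1]$, and $\EE|\xi|\le1$. For $\sigma>0$, Gaussian integration as in \citet[Proposition 2.4]{rgg} gives
\[
\Gamma(\sigma,\beta)=\Phi(-\beta/\sigma)+e^{\sigma^2/2-\beta}\,\Phi(\beta/\sigma-\sigma),
\]
and the second statement follows.
\end{proof}

\begin{lemma}[The cost of an accepted increment]\label{lem:Psi}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function \eqref{eq:Psi} satisfies
\[
\Psi(\sigma,m)=\min\Big\{H(\kappa|\gamma)+\int(m+\sigma z)_+\,\kappa(dz):\ \kappa\in\Pp(\RR),\ \int z\,\kappa(dz)=0\Big\}.
\]
The minimum is attained at a law $\kappa_{\sigma,m}$ that depends measurably on $(\sigma,m)$. This law has variance at most $1$, and $H(\kappa_{\sigma,m}|\gamma)\le\sigma$.
\item $m_+\le\Psi(\sigma,m)\le m_++\sigma$. The function $\Psi$ is $1$-Lipschitz in each variable and convex in $m$.
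\item $\Psi(\sigma,m)\ge m/2-\sigma^2/8-\log(2\Phi(-\sigma/2))$, with equality at $m=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\phi_\theta(z)=\theta(m+\sigma z)-(m+\sigma z)_+$, and let $\kappa^\theta$ be the probability law proportional to $e^{\phi_\theta}\gamma$. For centred $\kappa$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:duality}
H(\kappa|\gamma)+\int(m+\sigma z)_+\,d\kappa=\theta m-\log\int e^{\phi_\theta}d\gamma+H(\kappa|\kappa^\theta).
\end{equation}
If $\sigma=0$, every $\kappa^\theta$ equals $\gamma$, and we take $\kappa_{0,m}=\gamma$. Let $\sigma>0$. The mean of $\kappa^\theta$ is continuous in $(\theta,\sigma,m)$ and strictly increasing in $\theta$. It is at most $0$ for $\theta=0$, since $\phi_0$ is nonincreasing, and at least $0$ for $\theta=1$, since $\phi_1$ is nondecreasing. So exactly one $\theta\in[0,1]$ makes $\kappa^\theta$ centred, and this $\theta$ depends continuously on $(\sigma,m)$. Call the resulting law $\kappa_{\sigma,m}$.

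By \eqref{eq:duality}, every value in the minimum is at least every value in the maximum \eqref{eq:Psi}, and this pair gives equality. The formula follows.

Since $\phi_\theta$ is concave, $\kappa_{\sigma,m}$ has a log-concave density with respect to $\gamma$. Such a law has variance at most $1$ \citep{bl}. For centred $\kappa$, Jensen's inequality gives $\int(m+\sigma z)_+d\kappa\ge m_+$. The choice $\kappa=\gamma$ gives $\Psi\le m_++\sigma$. Hence $H(\kappa_{\sigma,m}|\gamma)\le\sigma$.

(b) The two bounds were just proved. Using $\kappa_{\sigma,m}$ as a competitor at $(\sigma',m')$ gives
\[
\Psi(\sigma',m')\le\Psi(\sigma,m)+|m'-m|+|\sigma'-\sigma| .
\]
For fixed $\theta$ and $\sigma$, the product of $e^{\phi_\theta(z)}$ and the Gaussian density is log-concave in $(m,z)$. By Pr\'ekopa's theorem \citep[see][]{bl}, $\int e^{\phi_\theta}d\gamma$ is log-concave in $m$. So \eqref{eq:Psi} is a maximum of convex functions of $m$.

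(c) Since $y_+=y/2+|y|/2$, part (a) shows that $\Psi(\sigma,m)-m/2$ is even in $m$. It is convex, so it is least at $m=0$. There $\kappa^{1/2}$ is symmetric, hence centred, and
\[
\Psi(\sigma,0)=-\log\EE e^{-\sigma|\xi|/2}=-\log\big(2e^{\sigma^2/8}\Phi(-\sigma/2)\big).\qedhere
\]
\end{proof}

\end{document}
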